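# Limits of Green's functions associated with time-dependent diffusion equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Green's function of a parabolic partial differential equation (PDE) can be learned in the $L^1$-norm when the PDE is a pure diffusion, meaning that its time-dependent coefficient matrix is symmetric with eigenvalues in $[\lambda,\Lambda]$. We ask which kernels are $L^1$-limits of such Green's functions, and so cannot be distinguished from a pure diffusion at any finite precision. In every spatial dimension $n\geq2$, every incompressible advection-diffusion equation with a bounded stream matrix arises in this way, even from scalar conductivities that take only two values. We determine the closure up to dimensional constants in $\lambda$ and $\Lambda$. We also prove that limiting coefficient matrices satisfy an explicit norm inequality, which is the only constraint on their $p\times p$ principal blocks when $n\geq2p+1$. It follows that a contrast $\kappa=\Lambda/\lambda$ produces Péclet numbers of at most $(\kappa-1)^2/(4(\kappa+1)\sqrt\kappa)$. This bound is sharp up to an absolute constant for all $n\geq2$, and it is exact if and only if $n\geq5$.

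## 1. Introduction

One reason to learn a Green's function from data is to understand the mechanism that produced the data. For example, one may want to know whether heat moves through a medium by conduction alone or is also carried by a flow. A learned kernel is only an approximation, so it can rule out a mechanism only if it lies at a positive distance from every kernel which that mechanism generates.

Boullé et al. (2022) obtained a learning rate in the $L^1$-norm for Green's functions of diffusion equations with symmetric, measurable, time-dependent coefficients. We study the closure of their class in their norm. For time-independent coefficients, the corresponding class is closed (Spagnolo, 1968). We show that time dependence makes the closure large enough to contain incompressible flows, and we find the exact limit on their strength.

### 1.1 Diffusion and Advection-Diffusion Equations

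Let $\Omega\subset\mathbb R^n$, $n\geq2$, be a bounded Lipschitz domain and $\mathcal U=\Omega\times(0,T)$. We write $G_B$ for the Green's function of

$$u_t-\nabla\cdot(B(x,t)\nabla u)=f\quad\text{in }\mathcal U, \tag{1}$$

with zero initial and lateral data. Let $B=S+H$ be the splitting into symmetric and skew-symmetric parts. The stream matrix $H$ contributes the term $b\cdot\nabla u$, where $b_l=-\sum_i\partial_iH_{il}$ is divergence-free. Thus, (1) is an incompressible advection-diffusion equation.

Fix $0<\lambda<\Lambda$, and let $\mathcal S_n=\mathcal S_n(\lambda,\Lambda)$ be the set of symmetric matrices with eigenvalues in $[\lambda,\Lambda]$. Its usual nonsymmetric counterpart is the class of Murat and Tartar (1997),

$$\mathcal M_n(\alpha,\beta)=\{B\in\mathbb R^{n\times n}:\ B\xi\cdot\xi\geq\alpha|\xi|^2,\ \ B\xi\cdot\xi\geq|B\xi|^2/\beta\ \text{ for all }\xi\in\mathbb R^n\}.$$

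For a set $\mathcal A$ of matrices, $\mathcal G(\mathcal A)$ is the set of all $G_A$ with $A:\mathcal U\to\mathcal A$ measurable. A bar denotes closure in $L^1(\mathcal U\times\mathcal U)$. The class considered by Boullé et al. (2022) is $\mathcal G(\mathcal S_n)$.

### 1.2 Challenges and Contributions

**Large drifts.** Small traveling-wave modulations of a symmetric matrix give small skew parts. We need skew parts that are much larger than the symmetric part, at the optimal cost in contrast. We build a planar medium that implements a flow outside small cores, and fill the cores with a diluted copy of the best available medium. This gives an inequality that improves itself.

**Exact constraints.** Equality in our matrix inequality forces the microscopic temperature to solve the free Schrödinger equation. We attain the inequality by constructing approximate Schrödinger waves whose gradients have almost orthonormal columns.

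**Role of the dimension.** The extremal waves need three spatial directions besides the plane of the flow. We show that two do not suffice, by comparing the heat extension in space with the Poisson extension in time.

### 1.3 Main Theoretical Results

Our first result (see Theorem 6) gives a constant $C_n$, depending only on $n$, such that

$$\mathcal G\big(\mathcal M_n(C_n\lambda,\Lambda/C_n)\big)\subset\overline{\mathcal G(\{\lambda I,\Lambda I\})}\subset\overline{\mathcal G(\mathcal S_n)}\subset\mathcal G\big(\mathcal M_n(\lambda,\Lambda)\big). \tag{2}$$

In particular, unit diffusion together with any stream matrix of norm at most $h$ can be imitated to arbitrary accuracy by a two-valued scalar conductivity of contrast $C_n^2(1+h^2)$.

For the exact results, set

$$m=\frac{\Lambda+\lambda}2,\qquad r=\frac{\Lambda-\lambda}2,\qquad g=\sqrt{\lambda\Lambda},\qquad \kappa=\frac\Lambda\lambda,$$

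so that $m^2=r^2+g^2$. Using the spectral norm on $\mathbb C^p$, define

$$\mathcal L_p=\{B\in\mathbb R^{p\times p}:\ \|B-(m-ig)I\|\leq m\}.$$

The numerical ranges of these matrices lie in a lens with corners $\lambda$ and $\Lambda$ and half-width $m-g$. Theorem 7 shows that $\overline{\mathcal G(\mathcal S_n)}\subset\mathcal G(\mathcal L_n)$. It also shows that, for $n\geq2p+1$, the leading $p\times p$ blocks of limiting coefficient matrices form exactly the set $\mathcal L_p$.

We measure the strength of advection by the Péclet number

$$\operatorname{Pe}(G_B)=\sup_{0\neq u\in C_c^\infty(\mathcal U;\mathbb C)}\frac{\left|\operatorname{Im}\int_{\mathcal U}B\nabla u\cdot\nabla\bar u\right|}{\operatorname{Re}\int_{\mathcal U}B\nabla u\cdot\nabla\bar u}.$$

This number depends only on the Green's function, because the solution operator determines the differential operator in (1). It vanishes on $\mathcal G(\mathcal S_n)$. Theorem 8 shows that on the closure

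$$\operatorname{Pe}(G)\leq P(\kappa):=\frac{r^2}{2mg}=\frac{(\kappa-1)^2}{4(\kappa+1)\sqrt\kappa}, \tag{3}$$

and that this bound is optimal if and only if $n\geq5$.

### 1.4 Related Works

Later work on learning Green's functions has reduced the number of training pairs (Boullé et al., 2023; Schäfer and Owhadi, 2024) and examined the need for the adjoint (Boullé et al., 2024). It does not address the closure of the class being learned.

Compactness for parabolic operators is due to Spagnolo (1977) and Zhikov et al. (1981). In the elliptic setting, Marino and Spagnolo (1969) showed that scalar coefficients generate all *symmetric* ones, with a constant loss in the ellipticity bounds. The inclusions (2) extend their theorem to all nonsymmetric coefficients when time dependence is allowed.

It is known that space-time homogenization can destroy symmetry; see, for example, Akagi and Oka (2020, Prop. 1.8). The closest work we know is the preprint arXiv:2612.14813 (2026). It prescribes correctors to construct two symmetric traveling-wave media with opposite effective skew parts, and joins them to disprove a boundary estimate. We use both of these devices in Section 4.4. In one dimension, Torrent et al. (2018) obtain convection by modulating both conductivity and density, while Touboul et al. (2024) find higher-order nonreciprocity when only one is modulated. To our knowledge, no earlier work determines which skew parts occur or how large they can be.

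Our proofs also borrow from the translation method for composites (see Milton, 2002), the iterated corrugations of Nash (1954), and the use of heat extensions by Petermichl and Volberg (2002).

### 1.5 Organization of the Paper

Section 2 reduces the problem to the study of a convex set of matrices. Section 3 proves (2), and Section 4 proves the exact results. Section 5 lists what remains open.

## 2. Background and Parabolic Homogenization

This section recalls standard facts about homogenization and derives the consequences that we need.

### 2.1 Definitions and Notation

The dot product on $\mathbb C^n$ is bilinear, $|\cdot|$ is the Euclidean or Frobenius norm, and scalars are identified with multiples of $I$. For a function that is periodic in space and time, $\langle f\rangle$ is its average over a period cell and $\|f\|_q=\langle|f|^q\rangle^{1/q}$. We set

$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

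Note that $\mathcal S_n\subset\mathcal M_n(\lambda,\Lambda)$, and that matrices in $\mathcal M_n(\alpha,\beta)$ have norm at most $\beta$.

A cylinder is the product of a bounded Lipschitz domain and a bounded time interval. Fields $A_j$ with values in $\mathcal M_n(\alpha,\beta)$ are said to *H-converge* to $B$ on a cylinder if, for every $f\in L^2_tH^{-1}_x$, the solutions with zero initial and lateral data satisfy $u_j\rightharpoonup u$ in $L^2_tH^1_x$ and $A_j\nabla u_j\rightharpoonup B\nabla u$ in $L^2$. We use the following results (Spagnolo, 1977; Bensoussan et al., 1978; Zhikov et al., 1981; see also Dall'Aglio and Murat, 1997).

- **(H1)** H-convergence makes the $\mathcal M_n(\alpha,\beta)$-valued fields a compact metrizable space. Convergence in $L^1$ implies H-convergence.
- **(H2)** H-convergence passes to subcylinders. If $A_j$ H-converges to $B$, $\partial_tu_j=\nabla\cdot(A_j\nabla u_j)$, and $u_j\rightharpoonup u$ in $L^2_tH^1_x$, then $A_j\nabla u_j\rightharpoonup B\nabla u$, whatever the boundary data.
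- **(H3)** Let $A$ be periodic in space and time. For each $\xi$, there is a unique *cell solution* $E=\xi+\nabla\phi$, with $\phi$ periodic and $\partial_t\phi=\nabla\cdot(AE)$. As $\epsilon\to0$, the field $A(x/\epsilon,t/\epsilon^2)$ H-converges to the constant matrix $A^\sharp$ given by $A^\sharp\xi=\langle AE\rangle$.

### 2.2 Reduction to Constant Matrices

We first connect H-convergence with the norm used for learning.

**Lemma 1.** *If $A_j$ H-converges to $B$ on $\mathcal U$, then $G_{A_j}\to G_B$ in $L^1(\mathcal U\times\mathcal U)$. The solution operators also converge in operator norm on $L^2(\mathcal U)$.*

*Proof.* The kernels vanish for $t<s$ and are bounded by $C(t-s)^{-n/2}e^{-c|x-y|^2/(t-s)}$, uniformly in $j$ (Aronson, 1968; Cho et al., 2012). For $t>s$, they solve the equation in $(x,t)$ and its adjoint in $(y,s)$. The interior Hölder estimate therefore makes them locally equicontinuous there. Every subsequence has a further subsequence that converges pointwise, and hence in $L^1$ by dominated convergence. H-convergence identifies the limit as $G_B$.

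By Schur's test, the part of each kernel with $t-s<\tau$ has operator norm at most $C\tau$. The remaining parts are uniformly bounded, so they converge in $L^2(\mathcal U\times\mathcal U)$. Letting $\tau\to0$ gives the second claim. ∎

Let $\mathcal A\subset\mathcal M_n(\alpha,\beta)$ be nonempty, compact, and invariant under orthogonal conjugation. Let $\mathcal K(\mathcal A)$ be the set of constant matrices that are H-limits of $\mathcal A$-valued fields on $Q_0=(0,1)^{n+1}$. We write $\mathcal K_n=\mathcal K(\mathcal S_n)$. The next lemma is the parabolic version of a familiar locality principle (cf. Raitums, 2001).

**Lemma 2.**

1. *On any cylinder, the H-limits of $\mathcal A$-valued fields are exactly the $\mathcal K(\mathcal A)$-valued fields. In particular, $\overline{\mathcal G(\mathcal A)}=\mathcal G(\mathcal K(\mathcal A))$ and $\mathcal K(\mathcal K(\mathcal A))=\mathcal K(\mathcal A)$.*
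2. *The set $\mathcal K(\mathcal A)$ is compact, convex, and invariant under orthogonal conjugation. It contains $A^\sharp$ for every periodic $\mathcal K(\mathcal A)$-valued field $A$.*
3. *Every $B\in\mathcal K(\mathcal A)$ is a limit of matrices $A_j^\sharp$, where the $A_j$ are $\mathcal A$-valued and have period one in each variable.*
4. *If $B\in\mathcal K_n$, then $B\oplus\lambda\in\mathcal K_{n+1}$.*

*Proof.* 1. Let $B$ be an H-limit, and let $(x_0,t_0)$ be a Lebesgue point of $B$ with respect to parabolic cubes. By (H2) and scaling, $B(x_0+\epsilon x,t_0+\epsilon^2t)$ is an H-limit of $\mathcal A$-valued fields on $Q_0$. It converges in $L^1$ to $B(x_0,t_0)$, so $B(x_0,t_0)\in\mathcal K(\mathcal A)$ by (H1).

Conversely, consider a field that takes a constant value from $\mathcal K(\mathcal A)$ on each of finitely many disjoint parabolic cubes, and a fixed value from $\mathcal A$ elsewhere. Place a rescaled generating sequence in each cube. By (H1) and (H2), the resulting fields H-converge to the given one. Fields of this form are $L^1$-dense among the $\mathcal K(\mathcal A)$-valued fields, which proves the converse. The statement about Green's functions follows from (H1) and Lemma 1.

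2. Compactness follows from (H1), and invariance follows from part 1 on a cylinder over a ball. The last assertion follows from (H3) and part 1. If $A$ depends only on time, then $A^\sharp=\langle A\rangle$, which gives convexity.

3. Extend a generating sequence periodically from $Q_0$. The cell solutions $E_j$ with mean $\xi$ are bounded in $L^2$. Along a subsequence, $E_j\rightharpoonup E$ with $\langle E\rangle=\xi$, and (H2) gives $A_j^\sharp\xi\to\langle BE\rangle=B\xi$.

4. Apply part 3 and the identity $(A\oplus\lambda)^\sharp=A^\sharp\oplus\lambda$. ∎

By part 2, a matrix stays in $\mathcal K(\mathcal A)$ when we average its conjugates over a compact group of orthogonal matrices. We use this repeatedly.

### 2.3 Estimates from Trial Pairs

A *trial pair with mean $\xi$* is a pair $(E,\sigma)$ such that $E=\xi+\nabla\phi$ and $\partial_t\phi=\nabla\cdot\sigma$, where $\phi$, $\nabla\phi$, and $\sigma$ are periodic and locally square-integrable. For two pairs with the same period cell, $\langle\partial_t(\phi\phi')\rangle=0$ gives

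$$\langle E\cdot\sigma'+E'\cdot\sigma\rangle=\xi\cdot\langle\sigma'\rangle+\xi'\cdot\langle\sigma\rangle. \tag{4}$$

The second estimate below is a form of the variational principle for parabolic equations (cf. Armstrong et al., 2018). Its constant does not depend on the contrast.

**Lemma 3.** *Let $A=S+H$ be periodic with values in $\mathcal M_n(\lambda,\Lambda)$. Every trial pair with the same period cell satisfies*

$$|A^\sharp\xi-\langle\sigma\rangle|\leq(1+\kappa)\|\sigma-AE\|_2. \tag{5}$$

*If $(E_i,\sigma_i)$ are such pairs with means $e_i$, for $1\leq i\leq n$, and $\rho_i=\sigma_i-HE_i$, then*

$$|e_l\cdot(A^\sharp e_i-\langle\sigma_i\rangle)|\leq4\mathcal E,\qquad \mathcal E=\max_j\langle SE_j\cdot E_j+S^{-1}\rho_j\cdot\rho_j\rangle. \tag{6}$$

*Proof.* Let $E+D$ be the cell solution and $R=\sigma-AE$. Then $(D,AD-R)$ is a trial pair with mean zero, and $A^\sharp\xi-\langle\sigma\rangle=\langle AD-R\rangle$. By (4), $\langle SD\cdot D\rangle=\langle D\cdot R\rangle$. This gives $\lambda\|D\|_2\leq\|R\|_2$, and hence (5).

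Now take $(E,\sigma)=(E_i,\sigma_i)$, so that $R=\rho_i-SE_i$. The same identity gives $\langle SD\cdot D\rangle\leq\langle S^{-1}R\cdot R\rangle\leq2\mathcal E$. Applying (4) to $(D,AD-R)$ and $(E_l,\sigma_l)$ yields

$$e_l\cdot(A^\sharp e_i-\langle\sigma_i\rangle)=\langle D\cdot(SE_l+\rho_l)\rangle-\langle E_l\cdot R\rangle.$$

By the Cauchy–Schwarz inequality with weights $S$ and $S^{-1}$, each term is at most $2\mathcal E$ in absolute value. ∎

## 3. Approximation of Advection by Scalar Diffusion

We first show that $\mathcal K_2$ comes close to the purely skew matrix $hJ$. Convexity then gives (2) in every dimension.

### 3.1 A Periodic Flow with Parallel Gradients

Transport by a flow with stream function $k$ has the flux $kJE$, which is orthogonal to the gradient $E$. Where the two trial gradients are parallel, one strongly anisotropic symmetric matrix can imitate both fluxes. We arrange for this to happen outside small cores.

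**Lemma 4.** *There is an absolute constant $C_1\geq1$ with the following property. For $h>0$ and $0<\ell<1$, there are periodic functions $k$ and $\varrho$ on $\mathbb R^2\times\mathbb R$, and trial pairs $(E_i,kJE_i)$ with means $e_i$, such that:*

1. *$\langle kJE_i\rangle=hJe_i$ for $i=1,2$.*
2. *$0\leq\varrho\leq\pi$, and $\{\varrho<s\}$ has volume fraction $(s/\pi)^2$ for $0\leq s\leq\pi$.*
3. *$|k|\leq C_1h\varrho$ and $|E_i|\leq C_1/\max(\varrho,\ell)$.*
4. *$E_1$ and $E_2$ are linearly dependent almost everywhere on $\{\varrho>\ell\}$.*

*Proof.* Define $x=\Phi_t(y)=y+\Theta(y,t)$ by two successive shears,

$$x_1=y_1+\cos t\cos y_2,\qquad x_2=y_2+\sin t\cos x_1.$$

Each $\Phi_t$ is an area-preserving diffeomorphism, and $\Theta$ is $2\pi$-periodic in all variables. Let $Y(\cdot,t)=\Phi_t^{-1}$, so that $Y_2=x_2-\sin t\cos x_1$. Differentiation shows that the velocity of this flow is $v=J\nabla k$, where

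$$k=-\sin t\,\sin Y_2-\cos t\,\sin x_1+\cos t\,\sin(\cos t).$$

The first two terms have zero spatial mean, so $c_0:=\langle k\rangle=\langle\cos t\sin(\cos t)\rangle>0$. Let $\varrho$ be the distance from $Y$ to $2\pi\mathbb Z^2$ in the maximum norm. Property 2 holds because $\Phi_t$ preserves area. The smooth function $k$ vanishes where $\varrho=0$, so $|k|\leq C\varrho$.

On $[-\pi,\pi]^2$, set $X_0(y)=\pi y/\max(|y|_\infty,\ell)$. This map is the identity on the boundary, so it extends to a Lipschitz map with $X_0(y)-y$ periodic. Let $X=X_0\circ Y$, $\phi=X-x$, and $E_i=\nabla X_i$. The bound on $E_i$ follows from the chain rule. Near almost every point with $\varrho>\ell$, one component of $X$ is constant, which gives property 4. Since $X$ is transported by the flow,

$$\partial_t\phi_i=-v\cdot\nabla X_i=\nabla\cdot(kJE_i).$$

Integration by parts gives $\langle kJE_i\rangle=c_0Je_i-\langle\phi_iv\rangle$. In the variables $(y,t)$, we have $v=\partial_t\Theta$ and $\phi=X_0(y)-y-\Theta$. Hence $\langle\phi_iv_l\rangle=-\langle\Theta_i\partial_t\Theta_l\rangle$. For $i=l$, this is the mean of a time derivative. For $i\neq l$, it vanishes because $\Theta_1$ is independent of $y_1$, while $\Theta_2$ has zero mean in $y_1$.

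This proves the lemma for $h=c_0$. For general $h$, replace $t$ by $ht/c_0$ and multiply $k$ by $h/c_0$. ∎

### 3.2 A Self-Improving Estimate

In the cores $\{\varrho<\ell\}$, the gradients are independent and a skew part is needed. However, it is smaller than $h$ by a factor of order $\ell$, while the Dirichlet energy of the cores is bounded independently of $\ell$.

**Proposition 5.** *There is an absolute constant $C_2\geq1$ such that, in the spectral norm,*

$$\operatorname{dist}(hJ,\mathcal K_2)\leq C_2(\lambda+h^2/\Lambda),\qquad0<h\leq\Lambda.$$

*Proof.* Let $d$ be the distance, and note that $d\leq\|hJ-\lambda I\|\leq2\Lambda$. Conjugation by a reflection changes $J$ into $-J$. Hence there are $B_\pm\in\mathcal K_2$ with $\|B_\pm\mp hJ\|=d$. Apply Lemma 4 with $\ell\leq1/(2C_1)$, and put $\mu=\max(\lambda,\ell d)\in[\lambda,\Lambda]$. We define a periodic $\mathcal K_2$-valued field $A$ and estimate the integrand of $\mathcal E$ in (6).

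On $\{\varrho\geq\ell\}$, choose a measurable unit vector $\nu$ whose span contains $E_1$ and $E_2$, and set

$$A=\lambda\,\nu\nu^\top+\Lambda\,(J\nu)(J\nu)^\top.$$

The integrand equals $\lambda|E_i|^2+k^2|E_i|^2/\Lambda$, which is at most $C(\lambda\varrho^{-2}+h^2/\Lambda)$.

On $\{\varrho<\ell\}$, we have $\theta:=|k|/h\leq C_1\ell\leq1/2$. Set

$$A=(1-\theta)\mu I+\theta B_\pm,$$

where the sign is that of $k$. Then $S\geq\mu/2$ and $\|A-kJ\|\leq\mu+\theta d\leq(1+C_1)\mu$. Both $\|S\|$ and $\|H-kJ\|$ obey the latter bound. The integrand is therefore at most $C\mu|E_i|^2\leq C'\mu/\ell^2$, on a set of volume fraction $(\ell/\pi)^2$.

Lemma 2 gives $A^\sharp\in\mathcal K_2$. By (6), there is an absolute constant $C$ such that

$$d\leq\|A^\sharp-hJ\|\leq C\big(\lambda\log(\pi/\ell)+h^2/\Lambda+\lambda+\ell d\big).$$

We choose $\ell$ to be an absolute constant with $C\ell\leq1/2$ and absorb the last term. ∎

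### 3.3 Approximation of General Coefficients

**Theorem 6.** *For every $n\geq2$, there is a constant $C_n$ such that*

$$\mathcal M_n(C_n\lambda,\Lambda/C_n)\subset\mathcal K(\{\lambda I,\Lambda I\})\subset\mathcal K_n\subset\mathcal M_n(\lambda,\Lambda).$$

*Consequently, the inclusions (2) hold.*

*Proof.* The middle inclusion is immediate, and the last follows from (H1). We prove the first in three steps, in which $C_2$ denotes the constant of Proposition 5.

*Step 1: a prescribed skew part.* Suppose that $|\eta|+C_2\lambda\leq\Lambda/(4C_2)$, and let $h=2(|\eta|+C_2\lambda)$. Average a point of $\mathcal K_2$ nearest to $hJ$ over all rotations. This gives $sI+h'J\in\mathcal K_2$ with

$$\max(s,|h'-h|)\leq C_2(\lambda+h^2/\Lambda)\leq C_2\lambda+h/2.$$

Thus $h'\geq|\eta|$. By reflection and convexity,

$$sI+\eta J\in\mathcal K_2\quad\text{for some }0<s\leq8C_2(\lambda+\eta^2/\Lambda). \tag{7}$$

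*Step 2: a general matrix.* Let $N=1+\binom n2$, $C=16C_2^2N^2$, and $B\in\mathcal M_n(C\lambda,\Lambda/C)$. After an orthogonal conjugation,

$$B=S+\sum_{i<l}\eta_{il}J_{il},\qquad S=\operatorname{diag}(s_1,\dots,s_n),\qquad J_{il}=e_ie_l^\top-e_le_i^\top.$$

Testing the definition of $\mathcal M_n$ on coordinate vectors gives

$$C\lambda\leq s_i\leq\Lambda/C,\qquad \eta_{il}^2\leq(\Lambda/C)\min(s_i,s_l).$$

We may therefore apply (7) with $\eta=N\eta_{il}$, and the resulting $s$ is at most $\min(s_i,s_l)$. By Lemma 2, there is a diagonal matrix $0\leq R_{il}\leq S$ with $R_{il}+N\eta_{il}J_{il}\in\mathcal K_n$. The matrix $NS-\sum_{i<l}R_{il}$ lies between $S$ and $NS$, so it belongs to $\mathcal S_n$. The average of these $N$ matrices is $B$, and hence $B\in\mathcal K_n$.

*Step 3: scalar conductivities.* This step is a version of the theorem of Marino and Spagnolo (1969). Write $\mathcal K'=\mathcal K(\{\lambda I,\Lambda I\})$. Let $a(x)=\Lambda$ if the fractional parts of $x_2,\dots,x_n$ all lie in $(0,1/2)$, and let $a(x)=\lambda$ otherwise. For $A=aI$, the cell solutions are independent of time and minimize $\langle a|E|^2\rangle$. We have $A^\sharp e_1=\langle a\rangle e_1$, with $\langle a\rangle\geq2^{1-n}\Lambda$. For $l\geq2$, a function of $x_l$ with slope $0$ on $(0,1/2)$ and slope $2$ on $(1/2,1)$ shows that $A^\sharp e_l\cdot e_l\leq2\lambda$.

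Averaging over the orthogonal matrices that fix $e_1$ gives

$$\mu I+(\langle a\rangle-\mu)e_1e_1^\top\in\mathcal K',\qquad\lambda\leq\mu\leq\min(2\lambda,\Lambda).$$

The convex hull of $\mu I$ and the conjugates of this matrix contains every symmetric matrix with spectrum in $[\mu,\langle a\rangle/n]$. Hence $\mathcal S_n(2\lambda,\Lambda/(n2^{n-1}))\subset\mathcal K'$. Apply Step 2 with these ellipticity bounds, and use $\mathcal K(\mathcal K')=\mathcal K'$. The first inclusion follows with the constant $n2^{n-1}C$. Finally, Lemma 2 gives (2). ∎

## 4. Sharp Bounds for Limiting Green's Functions

We now turn to results with exact constants.

**Theorem 7.** *For every $n$, we have $\mathcal K_n\subset\mathcal L_n$. Conversely, if $n\geq2p+1$ and $B\in\mathcal L_p$, then $B\oplus\mu I_{n-p}\in\mathcal K_n$ for some $\mu\in[\lambda,\Lambda]$.*

Passing to a principal block does not increase the spectral norm. For $n\geq2p+1$, the leading $p\times p$ blocks of matrices in $\mathcal K_n$ therefore form exactly $\mathcal L_p$.

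**Theorem 8.** *Let $\operatorname{Pe}_n$ be the supremum of $\operatorname{Pe}(G)$ over $G\in\overline{\mathcal G(\mathcal S_n)}$, and let $P(\kappa)$ be as in (3). There is an absolute constant $c>0$ such that*

$$cP(\kappa)\leq\operatorname{Pe}_n\leq P(\kappa)$$

*for all $n\geq2$ and $\kappa>1$. Moreover, $\operatorname{Pe}_n=P(\kappa)$ if and only if $n\geq5$, in which case the supremum is attained.*

Sections 4.1 and 4.2 prove Theorem 7. Sections 4.3 and 4.4 prove Theorem 8.

### 4.1 An Energy Identity

Let $A$ be periodic with values in $\mathcal S_n$, and let $E$ be the cell solution with mean $\zeta\in\mathbb C^n$. Since $A$ is real and symmetric,

$$2m\,AE\cdot\bar E=|(A+ig)E|^2+(A-\lambda)(\Lambda-A)E\cdot\bar E.$$

Applying (4) to real and imaginary parts gives $\langle AE\cdot\bar E\rangle=\operatorname{Re}(A^\sharp\zeta\cdot\bar\zeta)$. The mean of $(A+ig)E$ is $(A^\sharp+ig)\zeta$. We average the identity and subtract the squared length of this mean, obtaining

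$$m^2|\zeta|^2-|(A^\sharp-m+ig)\zeta|^2=\|(A+ig)E-(A^\sharp+ig)\zeta\|_2^2+\langle(A-\lambda)(\Lambda-A)E\cdot\bar E\rangle. \tag{8}$$

Both terms on the right are nonnegative, so $A^\sharp\in\mathcal L_n$. Part 3 of Lemma 2 then gives $\mathcal K_n\subset\mathcal L_n$.

### 4.2 Construction of Extremal Media

Following the idea of Nash (1954), we add many small waves, each in a direction orthogonal to the gradient built so far. Differential operators act on matrices column by column.

**Lemma 9.** *Let $q>p$, let $K\in\mathbb R^{p\times p}$ be skew-symmetric, and let $\epsilon>0$. There is a smooth periodic map $V:\mathbb R^q\times\mathbb R\to\mathbb R^{q\times p}$ such that $F=\nabla(\nabla\cdot V)$ and $Z=\partial_tV$ satisfy*

$$\|Z-FK\|_2\leq\epsilon,\qquad\|F^\top F-I\|_2\leq\epsilon.$$

*Proof.* Define the row vectors

$$\Psi(s,\tau)=-\sqrt2\sum_{j=1}^pj^{-2}\cos(js)\,e_j^\top e^{-j^2\tau K},\qquad w=\partial_s^2\Psi.$$

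Then $\partial_\tau\Psi=wK$. The matrix $w^\top w$ is a trigonometric polynomial with real frequencies, and its mean in $s$ is $\sum_je^{j^2\tau K}e_je_j^\top e^{-j^2\tau K}$. The mean in $\tau$ of each term is unchanged when $j^2\tau$ is replaced by $\tau$. Hence the constant term of $w^\top w$ is $I$. Let $b=\sup|w^\top w-I|$.

Fix an integer $L$. Starting from $V_0=0$, we construct maps $V_l$ of period one, for $l\leq L$, such that

$$\|Z_l-F_lK\|_2\leq\frac l{L^2},\qquad\|D_l\|_2^2\leq\frac{(b^2+1)l}{L^2},\qquad D_l:=F_l^\top F_l-\frac lLI. \tag{9}$$

Suppose that $V_l$ is given, and let $\eta>0$. Since $q>p$, every $q\times p$ matrix has a unit left null vector. We can therefore divide the period cell into small boxes $Q$ and choose unit vectors $\nu_Q$ with $|\nu_Q^\top F_l|\leq\eta$ on $Q$. Choose $\chi_Q\in C_c^\infty(Q;[0,1])$ with $\|1-\sum_Q\chi_Q^2\|_2\leq\eta$. On the cell, set

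$$V_{l+1}(y,t)=V_l(y,t)+L^{-1/2}N^{-2}\sum_Q\chi_Q(y,t)\,\nu_Q\Psi(N\nu_Q\cdot y,N^2t),$$

and extend periodically. On $Q$, with $w$ evaluated at $(N\nu_Q\cdot y,N^2t)$, we have

$$F_{l+1}=F_l+L^{-1/2}\chi_Q\nu_Qw+O(N^{-1}),\qquad Z_{l+1}=Z_l+L^{-1/2}\chi_Q\nu_QwK+O(N^{-2}).$$

Thus $Z_l-F_lK$ changes by $O(N^{-1})$. Moreover,

$$D_{l+1}=D_l+\frac{w^\top w-I}L+\frac{\chi_Q^2-1}Lw^\top w+\frac{\chi_Q}{\sqrt L}\big(F_l^\top\nu_Qw+w^\top\nu_Q^\top F_l\big)+O(N^{-1}).$$

By the Riemann–Lebesgue lemma, $w^\top w-I$ tends weakly to zero on each box as $N\to\infty$. Therefore

$$\limsup_{N\to\infty}\|D_{l+1}\|_2\leq\big(\|D_l\|_2^2+b^2/L^2\big)^{1/2}+C\eta,$$

with $C$ independent of $\eta$. Taking $\eta$ small and then $N$ large gives (9) for $l+1$. For large $L$, the map $V=V_L$ has the required properties. ∎

*Proof of the converse in Theorem 7.* Let $B=S+H\in\mathcal L_p$. Expanding the definition of $\mathcal L_p$ gives

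$$D+2igH\geq0,\qquad D:=2mS-B^\top B-g^2I=r^2I-(B-m)^\top(B-m).$$

In particular, $D\geq0$. The set $\mathcal L_p$ is convex and contains $mI$, and $\mathcal K_n$ is compact. Replacing $B$ by $(1-\delta)B+\delta mI$ and letting $\delta\to0$ at the end, we may assume that $D>0$.

Set $W=(D/2)^{1/2}/g$ and $K=-W^{-1}HW^{-1}$. The inequality above becomes $iK\leq g$. Since $K$ is real and skew-symmetric, $\|K\|\leq g$. Consider the $2p\times p$ matrices

$$E_0=\begin{pmatrix}I\\W\end{pmatrix},\qquad\Sigma_0=\begin{pmatrix}B\\KW\end{pmatrix}.$$

They satisfy $E_0^\top\Sigma_0=S$ and

$$\Sigma_0^\top\Sigma_0+g^2E_0^\top E_0\leq B^\top B+g^2I+2g^2W^2=2mS.$$

It follows that the map $E_0\xi\mapsto(\Sigma_0-mE_0)\xi/r$ is a symmetric contraction defined on a subspace of $\mathbb R^{2p}$.

Such a map extends to a symmetric contraction of the whole space (Krein, 1947). Explicitly, in an adapted orthonormal basis it has the form $\binom{M}{\Gamma C}$, with $M=M^\top$, $C=(I-M^2)^{1/2}$, and $\|\Gamma\|\leq1$. An extension is

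$$\begin{pmatrix}I&0\\0&\Gamma\end{pmatrix}\begin{pmatrix}M&C\\C&-M\end{pmatrix}\begin{pmatrix}I&0\\0&\Gamma^\top\end{pmatrix}.$$

Multiplying by $r$ and adding $mI$ gives $A_0\in\mathcal S_{2p}$ with $A_0E_0=\Sigma_0$.

Write $x=(x',y)\in\mathbb R^p\times\mathbb R^q$, where $q=n-p>p$, and take $V(y,t)$ from Lemma 9. The corresponding columns of

$$E=\begin{pmatrix}I\\FW\end{pmatrix},\qquad\Sigma=\begin{pmatrix}B\\ZW\end{pmatrix}$$

are trial pairs, with potentials given by the entries of $(\nabla\cdot V)W$. Their averages are $\binom I0$ and $\binom B0$.

The polar decomposition gives a measurable periodic $q\times p$ field $O$ with $O^\top O=I$ and $|F-O|\leq|F^\top F-I|$. Put $U=I_p\oplus O$ and

$$A=UA_0U^\top+m(I-UU^\top).$$

This field takes values in $\mathcal S_n$ and satisfies $AUE_0=U\Sigma_0$. Both $E-UE_0$ and $\Sigma-U\Sigma_0$ are $O(\epsilon)$ in $L^2$, so the same is true of $\Sigma-AE$. By (5), the leading block of $A^\sharp$ is $B+O(\epsilon)$.

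By compactness, some matrix in $\mathcal K_n$ has leading block $B$. Averaging it over the orthogonal transformations of $y$ gives $B\oplus\mu I_q\in\mathcal K_n$. ∎

### 4.3 Rigidity in Dimension at Most Four

For $p=2$, Lemma 9 uses three auxiliary directions. The next lemma is the obstruction to using two.

We work with sequences of functions of $(x',y,t)\in\mathbb T^2\times\mathbb T^2\times\mathbb T$ and suppress the sequence index. The symbol $o(1)$ denotes a sequence that tends to zero in $L^2$. Fourier modes are written as $e^{i(k'\cdot x'+k_y\cdot y+\omega t)}$. For $0<\delta<1/2$, let $\Pi_\delta$ be the projection onto the modes with

$$\big|\omega-g|k_y|^2\big|<\delta g|k_y|^2.$$

**Lemma 10.** *Let $w$ be a uniformly bounded sequence of $\mathbb C^2$-valued functions. Suppose that $w=\nabla_y\psi+o(1)$ for periodic functions $\psi$, that $w\cdot w=o(1)$, and that $w-\Pi_\delta w=o(1)$ for every $\delta$. Then $w=o(1)$.*

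*Proof.* Let $a_0=w_1-iw_2$ and $b_0=w_1+iw_2$, so that $a_0b_0=o(1)$. Their heat extensions $a=e^{\tau\Delta_y}a_0$ and $b=e^{\tau\Delta_y}b_0$ are uniformly bounded. All gradients below are taken in $y$.

We use three classical estimates on tori (see Stein, 1970). The heat maximal function is bounded on $L^2$, the Poisson maximal function is of weak type $(1,1)$, and

$$\Big\|\Big(\int_0^\infty|\nabla e^{\tau\Delta}f|^2\,d\tau\Big)^{1/2}\Big\|_4\leq C\|f\|_4. \tag{10}$$

*Step 1: $M:=\sup_{\tau>0}|ab|$ is $o(1)$.* Let $P_\tau$ be the Poisson semigroup in $t$ with multiplier $e^{-\tau|\omega|/g}$, and let $f=(e^{\tau\Delta_y}-P_\tau)\Pi_\delta a_0$. With $s=\tau|k_y|^2$, the multipliers defining $f$ and $\tau\partial_\tau f$ are bounded by $C\delta s(1+s)e^{-s/2}$. Plancherel's identity gives

$$\Big\langle\sup_\tau|f|^2\Big\rangle\leq\int_0^\infty\big\langle|f|^2+|\tau\partial_\tau f|^2\big\rangle\frac{d\tau}\tau\leq C\delta^2.$$

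Applying the heat maximal inequality to $a_0-\Pi_\delta a_0$, we obtain

$$\limsup\Big\|\sup_\tau|a-P_\tau\Pi_\delta a_0|\Big\|_2\leq C\delta,$$

and likewise for $b$. The projected functions have only positive time frequencies, so

$$(P_\tau\Pi_\delta a_0)(P_\tau\Pi_\delta b_0)=P_\tau(\Pi_\delta a_0\,\Pi_\delta b_0).$$

The product $\Pi_\delta a_0\,\Pi_\delta b_0$ tends to zero in $L^1$. Hence the supremum over $\tau$ of the right-hand side tends to zero in measure. Thus $M$ is bounded by the sum of a sequence that tends to zero in measure and a sequence whose $L^1$-norm is eventually at most $C\delta$. Since $\delta$ is arbitrary and $M$ is uniformly bounded, $M=o(1)$.

*Step 2: the mixed energies vanish.* Write $[f]=\int_0^\infty\langle f\rangle\,d\tau$. For a polynomial $U$ in $a$, $b$, and their conjugates,

$$[(\Delta_y-\partial_\tau)U]=\langle U|_{\tau=0}\rangle-\langle U|_{\tau=\infty}\rangle. \tag{11}$$

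For $U=|a|^2|b|^2$, the integrand is $2|a|^2|\nabla b|^2+2|b|^2|\nabla a|^2+2\nabla|a|^2\cdot\nabla|b|^2$. By (10) and Hölder's inequality,

$$\begin{aligned}2\big[|a|^2|\nabla b|^2+|b|^2|\nabla a|^2\big]&\leq\|a_0b_0\|_2^2+8\big[M|\nabla a||\nabla b|\big]\\&\leq\|a_0b_0\|_2^2+C\|M\|_2\|a_0\|_4\|b_0\|_4\longrightarrow0.\end{aligned}$$

*Step 3: the remaining energies vanish.* Let $D_\pm=\partial_{y_1}\pm i\partial_{y_2}$. Then $a_0=D_-\psi+o(1)$ and $b_0=D_+\psi+o(1)$. Since $[|\nabla e^{\tau\Delta_y}f|^2]\leq\|f\|_2^2/2$ for every $f$, it follows that $[|D_+a-D_-b|^2]\to0$.

Regard $a$ as a map from $\mathbb T_y^2$ to $\mathbb R^2$. Then $|D_+a|^2=|\nabla a|^2-2\det\nabla a$. The integral of $|a|^2\det\nabla a$ over $\mathbb T_y^2$ vanishes, because it is the integral of the pullback of an exact form. Consequently,

$$\big[|a|^2|\nabla a|^2\big]=\big[|a|^2|D_+a|^2\big]\leq4\big[|a|^2|\nabla b|^2\big]+C\big[|D_+a-D_-b|^2\big]\longrightarrow0.$$

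Taking $U=|a|^4$ in (11) gives $\|a_0\|_4^4\leq\|a_\infty\|_4^4+12[|a|^2|\nabla a|^2]$. Here $a_\infty$ is the mean of $a_0$ in $y$. It is uniformly bounded, and it is $o(1)$ because $D_-\psi$ has zero mean in $y$. Hence $a_0=o(1)$. Exchanging the roles of $D_+$ and $D_-$ gives $b_0=o(1)$. ∎

We apply this lemma to the case of equality in (8).

**Proposition 11.** *Let $n\leq4$, $B\in\mathcal K_n$, and $\zeta\in\mathbb C^n$ with $|\zeta|=1$. If $z=B\zeta\cdot\bar\zeta$ satisfies $|z-m+ig|=m$, then $z$ is real.*

*Proof.* By part 4 of Lemma 2, we may take $n=4$. Suppose that $z$ is not real. The matrix $B-m+ig$ and its adjoint have norm at most $m$. Equality in the Cauchy–Schwarz inequality therefore gives $B\zeta=z\zeta$ and $B^\top\zeta=\bar z\zeta$. Hence $(z-\bar z)\,\zeta\cdot\zeta=0$, so $\zeta\cdot\zeta=0$. After an orthogonal change of variables, $\zeta=(e_1+ie_2)/\sqrt2$. Write $x=(x',y)\in\mathbb R^2\times\mathbb R^2$.

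Take a sequence of periodic fields $A$ with $A^\sharp\to B$, as in part 3 of Lemma 2. Let $E=\zeta+\nabla\phi$ be the cell solutions and $R=A-mI$. The left-hand side of (8) tends to zero, so

$$(A+ig)E=(z+ig)\zeta+o(1),\qquad(r^2-R^2)E=o(1). \tag{12}$$

Note that $z+ig\neq0$, since $\operatorname{Re}z\geq\lambda$. Multiplying the first relation by $r^2-R^2$ and by $R-m-ig$, respectively, gives

$$R^2\zeta=r^2\zeta+o(1),\qquad\gamma E=(R-m-ig)\zeta+o(1),\qquad\gamma:=\frac{r^2-(m+ig)^2}{z+ig}\neq0.$$

With $\psi=\gamma\phi$ and $\theta=m+ig+\gamma$, we obtain

$$\nabla\psi=R\zeta-\theta\zeta+o(1). \tag{13}$$

Taking means shows that $\theta=\lim\langle R\zeta\cdot\bar\zeta\rangle$ is real.

By the cell equation and (12), $\partial_t\psi+ig\Delta\psi=\nabla\cdot\rho$ with $\rho=o(1)$. For $k=(k',k_y)$, this implies $|\omega-g|k|^2|\,|\hat\psi|\leq|k||\hat\rho|$. Hence, for every fixed $\delta>0$,

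$$\text{the modes with }\big|\omega-g|k|^2\big|\geq\delta g|k|^2\text{ contribute }o(1)\text{ to }\nabla\psi. \tag{14}$$

In particular, $\bar\zeta\cdot\nabla\psi$ has only positive time frequencies, up to $o(1)$. By (13), it is also real up to $o(1)$. The Fourier coefficients of a real function have equal moduli at opposite frequencies, so $\bar\zeta\cdot\nabla\psi=o(1)$. Since $|\bar\zeta\cdot k|^2=|k'|^2/2$, this means that $\nabla_{x'}\psi=o(1)$.

Let $w$ consist of the last two components of $R\zeta$. Then $|w|\leq r$, $w=\nabla_y\psi+o(1)$, and $R\zeta=\theta\zeta+(0,w)+o(1)$. Therefore

$$w\cdot w=R\zeta\cdot R\zeta-\theta^2\zeta\cdot\zeta+o(1)=(r^2-\theta^2)\,\zeta\cdot\zeta+o(1)=o(1).$$

For every fixed $\delta$, the modes with $|k'|\geq\delta|k_y|$ contribute $o(1)$ to $\nabla\psi$. Together with (14), this gives $w-\Pi_\delta w=o(1)$ for every $\delta$.

Lemma 10 now yields $w=o(1)$, so $E=\zeta+o(1)$. But then $z=\lim\langle A\zeta\cdot\bar\zeta\rangle$ is real, which is a contradiction. ∎

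### 4.4 The Largest Péclet Number

*Proof of Theorem 8.* We begin with the upper bounds. Let $B\in\mathcal K_n$, $|\zeta|=1$, and $z=B\zeta\cdot\bar\zeta=s+ih$. Conjugating $\zeta$ if necessary, we assume that $h\geq0$. Theorem 7 gives $|z-m+ig|\leq m$, and hence

$$2g(|z|+h)\leq|z|^2+g^2+2gh\leq2ms.$$

Thus $(|z|+h)/s\leq m/g$. Taking reciprocals gives $(|z|-h)/s\geq g/m$, and subtraction gives $h/s\leq P(\kappa)$. Equality holds only at

$$z_*=s_*+ih_*=g\,\frac{2mg+ir^2}{m^2+g^2},$$

which is a nonreal point of the circle $|z-m+ig|=m$.

By Lemma 2, every kernel in the closure has a $\mathcal K_n$-valued coefficient field. Therefore $\operatorname{Pe}_n$ is at most the maximum of $|h|/s$ over the compact set of pairs $(B,\zeta)$. This maximum is at most $P(\kappa)$. By Proposition 11, it is strictly smaller when $n\leq4$.

For the lower bounds, we first show that

$$(sI+hJ)\oplus\mu I_{n-2}\in\mathcal K_n\quad\Longrightarrow\quad\operatorname{Pe}(G)\geq|h|/s\ \text{ for some }G\in\overline{\mathcal G(\mathcal S_n)}. \tag{15}$$

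Assume that $0\in\Omega$, and let $B=(sI+h\operatorname{sgn}(x_1)J)\oplus\mu I_{n-2}$. By Lemma 2, $G_B$ belongs to the closure. The function $u(x_1,x_2)=(1+|x_1|+ix_2)^{-1}$ satisfies $\operatorname{sgn}(x_1)J\nabla u=i\nabla u$. Its decay implies that $\nabla u$ is the $L^2(\mathbb R^2)$-limit of gradients of functions $u_j\in C_c^\infty(\mathbb R^2;\mathbb C)$.

In the definition of $\operatorname{Pe}(G_B)$, use $u_j(x_1/\epsilon,x_2/\epsilon)\chi(x_3,\dots,x_n,t)$, where $\chi$ is a fixed real cutoff with small support. The derivatives in $x_3,\dots,x_n$ contribute $O(\epsilon^2)$. Letting $\epsilon\to0$ and then $j\to\infty$ proves (15).

The normal matrix $s_*I+h_*J$ has eigenvalues $z_*$ and $\bar z_*$, so it lies in $\mathcal L_2$. If $n\geq5$, Theorem 7 and (15) give a kernel with Péclet number $P(\kappa)$.

It remains to find $sI+hJ\in\mathcal K_2$ with $|h|/s\geq cP(\kappa)$, since part 4 of Lemma 2 and (15) then cover every $n\geq2$. Let $C$ be the constant of Theorem 6 in dimension two. If $\kappa\geq2C^2$, take $s=C\lambda$ and $h=s(\kappa/C^2-1)^{1/2}$. This matrix lies in $\mathcal M_2(C\lambda,\Lambda/C)$. Moreover, $h/s\geq\sqrt\kappa/(\sqrt2C)$, while $P(\kappa)\leq\sqrt\kappa/4$.

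If $\kappa<2C^2$, we prescribe traveling-wave correctors. Let $\delta=r/(10m)$ and $(\phi_1,\phi_2)=\delta(\cos\vartheta,\sin\vartheta)$, where $\vartheta=x_1-mt$. With primes denoting derivatives in $\vartheta$, set

$$A_{11}=m\frac{1-\phi_1}{1+\phi_1'},\qquad A_{12}=A_{21}=-m\phi_2-A_{11}\phi_2',\qquad A_{22}=m.$$

Then $\|A-mI\|\leq6m\delta\leq r$, so $A$ takes values in $\mathcal S_2$. The first component of $A(e_i+\nabla\phi_i)$ equals $-m\phi_i$ plus a constant. Hence the fields $e_i+\nabla\phi_i$ are the cell solutions, and

$$A^\sharp_{12}=0,\qquad A^\sharp_{21}=m\langle\phi_1\phi_2'-\phi_2\phi_1'\rangle=m\delta^2.$$

Averaging over rotations gives $sI+hJ\in\mathcal K_2$ with $|h|=m\delta^2/2$ and $s\leq2m$. Therefore $|h|/s\geq\delta^2/4\geq P(\kappa)/(200\sqrt\kappa)$. This is at least $cP(\kappa)$ because $\kappa<2C^2$. ∎

## 5. Summary and Discussion

Symmetry of the diffusion matrix does not survive $L^1$-limits of Green's functions when the coefficients depend on time. Up to dimensional constants, two scalar conductivities generate every uniformly parabolic equation of the form (1).

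By Lemma 1, the approximation also holds in operator norm. For any such equation and any $\epsilon>0$, there is a scalar medium whose response to every forcing term $f$, forward or adjoint, differs from the true response by at most $\epsilon\|f\|_{L^2}$. The two conductivity values do not depend on $\epsilon$. No number of input-output pairs with errors of this size can therefore certify that a flow is present, unless the coefficients are restricted further. A bound on the contrast is one such restriction: a Péclet number above $P(\kappa)$ places a Green's function at a positive distance from every pure diffusion of contrast $\kappa$.

Several questions remain open. We have determined the set $\mathcal K_n$ only up to constants, and exactly only on blocks of size less than $n/2$. For $n=2,3,4$, the largest Péclet number is comparable to $P(\kappa)$ and strictly smaller, but we do not know its value. Finally, our constructions use many separated scales and give no bound on how quickly the conductivity must oscillate to reach a prescribed accuracy.
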